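\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TL}{\mathrm{T}\mathcal{L}}
\newcommand{\TE}{\mathrm{T}\mathcal{E}}
\newcommand{\orho}{\overline{\rho}}
\newcommand{\eqv}{\mathrm{eqv}}
\newcommand{\nom}{\mathrm{nom}}
\newcommand{\sse}{\subseteq}
\newcommand{\sprod}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
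\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Equivariant Stationary Points of Augmented Neural Networks:\\ Necessary and Sufficient Conditions for Arbitrary Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the training of an equivariant neural network with that of an unconstrained network on augmented data. Nordenfors, Ohlsson and Flinth proved that the two have the same equivariant stationary points if the group is compact, the augmentation is Haar distributed and the architecture satisfies a compatibility condition. We replace these three hypotheses by one criterion, which applies to every group and which is also necessary for the squared loss. When the group preserves the architecture, some augmentation meets the criterion exactly when no composition factor of an associated representation has an invariant pointed cone. Finitely many group elements then suffice. For analytic networks, failure of the criterion is visible on almost every data set with more samples than equivariant parameters, and this threshold is sharp. For deep tanh, sigmoid and SiLU networks, it follows that the compatibility condition is necessary, whichever augmentation is used.
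\end{abstract}

\section{Introduction}

A known symmetry of a learning task can be used in two ways. One can restrict the layers of a network to be equivariant, or one can leave them free and train on transformed copies of the data. The second option is easier to implement, so it is natural to ask when it can arrive at the same networks as the first.

\citet[Theorem 3.7]{nof} gave a sufficient condition. They consider an affine space $\cL$ of admissible layers and its subspace $\cE$ of equivariant layers. They assume that the group is compact and acts unitarily, that transformations are drawn from the Haar measure, and that the orthogonal projections onto the admissible and onto the equivariant directions commute. The last hypothesis is their \emph{compatibility condition}. They conclude that augmented and equivariant training have the same stationary points in $\cE$. If the layers are parametrized isometrically, the augmented gradient flow also preserves $\cE$.

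Their theorem leaves out non-compact groups, which have no Haar probability measure, and the finite sets of transformations used in practice. It also does not say what happens when a hypothesis fails. In this paper we allow any group, any admissible space, any linear parametrization and a general augmentation distribution $\nu$. Our results are as follows.
\begin{enumerate}[(i)]
\item There is a data-independent set $Z_\nu\sse\cE$ on which the two strategies have the same stationary points. For the squared loss, no larger set has this property. A similar criterion decides whether $\cE$ is invariant (Theorem \ref{th:main}). The theorem of \citet{nof} is a special case.
\item If the group preserves $\cL$, one finitely supported augmentation makes $Z_\nu$ as large as possible, and invariant convex cones are the only obstruction to $Z_\nu=\cE$ (Theorem \ref{th:exist}). The equivalence of the two strategies thereby extends to non-compact groups such as $\mathrm{SL}_n(\R)$, $n\geq3$, acting on vector features. For rigid motions and Lorentz transformations, with a fully connected first layer, it fails for every augmentation except at degenerate networks (Proposition \ref{prop:nogo}).
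\item For analytic networks, the squared loss and almost every data set with more than $\dim\cE$ samples, \emph{no} regular point of $\cE\setminus Z_\nu$ is stationary for augmented training. This number of samples cannot be lowered. The result also covers a separate augmentation for each sample (Theorem \ref{th:generic}).
\item For deep tanh, sigmoid and SiLU networks, the criteria reduce to linear algebra, and compatibility is necessary (Theorem \ref{th:tanh}). For tanh networks and finite groups, we describe the non-redundant stationary points that compute an equivariant function, including those outside $\cE$ (Corollary \ref{cor:outside}).
\end{enumerate}

\subsection{Related work}

We use the framework of \citet{nof}, which builds on the group model of augmentation of \citet{cdl}. The device of moving a transformation from the data to the weights, Lemma \ref{lem:key} below, is taken from the former paper. Later work makes $\cE$ attractive by regularization \citep{nf25} and treats ensembles \citep{gk,nf24}, mean-field limits \citep{mf} and Bayesian networks \citep{dfg}. These works give sufficient conditions and rely on an invariant training objective, as does the principle of symmetric criticality \citep{palais}. Our augmented risks are in general not invariant. For linear networks, the two strategies are compared by \citet{cz} and \citet{dm}. That augmentation has no effect on a model which is already equivariant was noted by \citet{wwy}.

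The closest work on finite augmentations is that of \citet{kos}. For linear least squares with polynomial features and rotation groups, they show that quadrature rules give exactly invariant solutions. They also express the error of other rules through an averaged representation matrix, which corresponds to our operator $M_\nu$. \citet{tw} obtain approximate stationarity from a few random elements of a finite group. The difficulty of augmenting over a non-compact group is discussed by \citet{lh}. We know of no earlier converse to the theorem of \citet{nof} for deep nonlinear networks, and of no classification of the group actions to which it extends.

Several of our tools have a history of their own. Invariant cones were studied by \citet{vinberg} and \citet{protasov}, and the separation argument in Lemma \ref{lem:cone} is standard in that subject. The dimension count behind Theorem \ref{th:generic} follows the pattern of \citet{sontag} and \citet{amir}. Full rank of the Jacobian of a non-redundant sigmoid or tanh network is due to \citet{fukumizu} for one hidden layer and to \citet{gt} for any depth. Identifiability of deep tanh networks is due to \citet{fefferman} and \citet{vb}, and \citet{smbk} showed that identifiable equivariant networks are layerwise equivariant. We do not claim these facts as new. Appendix \ref{app:tanh} proves the versions we need, including the rank statement for SiLU.

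\section{Mathematical framework}

Let $X=X_0,X_1,\dots,X_D=Y$ be finite-dimensional Euclidean spaces. A network is given by
\[
x_0=x,\qquad x_{i+1}=\sigma_i(A_ix_i)\quad(0\leq i<D),\qquad \Phi_A(x)=x_D,
\]
with fixed non-linearities $\sigma_i:X_{i+1}\to X_{i+1}$ and affine layers $A_ix=W_ix+b_i$. We write $\cH$ for the vector space of all tuples $A=(A_i)$, with the Frobenius inner product on weights and biases. An architecture is an affine subspace $\cL\sse\cH$, with direction space $\TL$. Networks without biases are obtained by imposing $b_i=0$ in $\cL$.

\subsection{Group actions and equivariance}

Let $G$ be any group, acting on each $X_i$ by invertible affine maps $\rho_i(g)$ with linear parts $\rho_i^{\rm lin}(g)$. It acts on layers, and linearly on perturbations of layers, by
\[
(g\cdot A)_i=\rho_{i+1}(g)\circ A_i\circ\rho_i(g)^{-1},\qquad
(\orho(g)V)_i=\rho^{\rm lin}_{i+1}(g)\circ V_i\circ\rho_i(g)^{-1}.
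\]
Thus $g\cdot(A+V)=g\cdot A+\orho(g)V$. Let $\cH_G$ be the set of $A$ with $g\cdot A=A$ for all $g$, and put $\cE=\cL\cap\cH_G$. If $\cE$ is non-empty, its direction space $\TE$ consists of the $\orho$-fixed vectors of $\TL$. Throughout, $d=\dim\cE$.

By the \emph{compact case} we mean that $G$ is compact and the $\rho_i$ are continuous orthogonal representations. The normalized Haar measure $\mu$ then gives the orthogonal projection onto $\cH_G$ as $\Pi_G=\int\orho(g)\dd\mu(g)$. The \emph{compatibility condition} says that $\Pi_G$ commutes with the orthogonal projection onto $\TL$. Since $\Pi_G$ is self-adjoint, this is equivalent to $\Pi_G\TL\sse\TL$.

\subsection{The training strategies}

Let $\ell:Y\times Y\to\R$ be a loss and $\cD$ a compactly supported distribution on $X\times Y$. A data set is identified with its empirical distribution. An \emph{augmentation} is a probability measure $\nu$ on $G$ for which the maps $g\mapsto\rho_i(g)^{\pm1}$ are measurable and essentially bounded. The boundedness requirements serve only to justify differentiation under the integrals. A \emph{signed augmentation} is a finite real combination of point masses with total mass one. Put
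\[
R(A)=\mathbb E_{\cD}\,\ell(\Phi_A(x),y),\qquad
R^\nu(A)=\int_G\mathbb E_{\cD}\,\ell\big(\Phi_A(\rho_0(g)x),\rho_D(g)y\big)\dd\nu(g).
\]
The nominal, augmented and equivariant strategies are
\[
\textsc{Nom}:\ \min_{\cL}R,\qquad \textsc{Aug}:\ \min_{\cL}R^\nu,\qquad \textsc{Equi}:\ \min_{\cE}R.
\]
We denote their sets of stationary points \emph{lying in $\cE$} by $S^\nom$, $S^\nu$ and $S^\eqv$. The \emph{squared loss} is $\ell(u,y)=\frac12\|u-y\|^2$.

\section{The augmented gradient flow on $\cE$}

Three assumptions are in force from now on.

\begin{assumption}
The space $\cE$ is non-empty.
\end{assumption}
\begin{assumption}\label{ass:sigma}
Each $\sigma_i$ is $C^2$ and commutes with every $\rho_{i+1}(g)$.
\end{assumption}
\begin{assumption}\label{ass:loss}
The loss is $C^2$, and $\ell(\rho_D(g)u,\rho_D(g)y)=\ell(u,y)$ for all $g,u,y$.
\end{assumption}

These are the standing assumptions of \citet{nof}, with compactness and unitarity removed and with differentiability made explicit.

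Fix $A^\circ\in\cE$ and a linear bijection $L:\R^{\dim\cL}\to\TL$. The \textsc{Aug} flow is the gradient flow of $c\mapsto R^\nu(A^\circ+Lc)$. The \textsc{Equi} flow is that of $c\mapsto R(A^\circ+Lc)$ on the Euclidean subspace $K=L^{-1}(\TE)$. The parametrization singles out a complement of $\TE$:
\[
\cC=L(K^\perp),\qquad \TL=\TE\oplus\cC.
\]
The sets of stationary points do not depend on $L$.

\subsection{The exactness condition}

For $V\in\cH$, let $J_AV:X\to Y$ be the derivative of $t\mapsto\Phi_{A+tV}$ at $t=0$. Define
\[
N_A=\{V\in\cH\mid J_AV\equiv0\},\qquad M_\nu=\int_G\orho(g)^{-1}\dd\nu(g).
\]
The space $N_A$ consists of the perturbations that leave the network function unchanged to first order. The operator $M_\nu$ is the identity on $\TE$.

\begin{definition}
A possibly signed augmentation $\nu$ is \emph{exact at} $A\in\cE$ if
\[
M_\nu\TL\sse\TE+N_A .
\]
The set of such $A$ is denoted by $Z_\nu$. We call $\nu$ a \emph{design} if $M_\nu\TL\sse\TE$.
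\end{definition}

Neither notion involves the data, and a design has $Z_\nu=\cE$. The link to training is the following identity.

\begin{lemma}\label{lem:key}
For $A\in\cE$, $V\in\cH$ and $g\in G$,
\begin{align}
J_A\big(\orho(g)^{-1}V\big)&=\rho_D^{\rm lin}(g)^{-1}\circ J_AV\circ\rho_0(g),\label{eq:J}\\
(R^\nu)'(A)[V]&=R'(A)[M_\nu V].\label{eq:R}
\end{align}
In particular, $N_A$ is $\orho$-invariant.
\end{lemma}

\begin{proof}
For every $B\in\cH$, Assumption \ref{ass:sigma} lets the actions on the hidden spaces cancel, so that $\Phi_{g^{-1}\cdot B}=\rho_D(g)^{-1}\circ\Phi_B\circ\rho_0(g)$. Assumption \ref{ass:loss} then gives $R^\nu(B)=\int R(g^{-1}\cdot B)\dd\nu(g)$. Take $B=A+tV$, for which $g^{-1}\cdot B=A+t\orho(g)^{-1}V$, and differentiate both identities at $t=0$.
\end{proof}

In the compact case, the new notions relate to the old ones as follows.

\begin{lemma}\label{lem:compact}
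In the compact case, the following hold for every augmentation $\nu$.
\begin{enumerate}
\item $\nu$ is a design if and only if the compatibility condition holds and $M_\nu=\Pi_G$ on $\TL$.
\item $M_\nu\cC=0$ if and only if $\nu$ is a design and $LL^*\TE\sse\TE$.
\item $Z_\nu\sse Z_\mu$, and some finitely supported augmentation attains equality.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $M_\mu=\Pi_G$ and $\Pi_GM_\nu=\Pi_G$.

\underline{Part 1:} If $\nu$ is a design and $V\in\TL$, then $\Pi_GV=\Pi_GM_\nu V=M_\nu V\in\TL$. Conversely, compatibility gives $\Pi_G\TL\sse\TL\cap\cH_G=\TE$.

\underline{Part 2:} If $M_\nu\cC=0$, then $M_\nu\TL=\TE$, so we may assume that $\nu$ is a design. By Part 1, $M_\nu$ then projects $\TL$ orthogonally onto $\TE$. Hence $M_\nu\cC=0$ means $L(K^\perp)\perp\TE$. This is equivalent to $L^*\TE\sse K$, that is, to $LL^*\TE\sse\TE$.

\underline{Part 3:} The space $\TE+N_A$ is $\orho$-invariant. If it contains $M_\nu V$, it therefore contains $\Pi_GM_\nu V=M_\mu V$. Finally, $\Pi_G$ lies in the convex hull of the compact set $\orho(G)$.
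\end{proof}

\subsection{Stationary points}

We can now state the general form of the comparison between the strategies.

\begin{theorem}\label{th:main}
Let $G$ be any group and $\nu$ any augmentation, possibly signed.
\begin{enumerate}
\item For every $\cD$, we have $S^\nom\sse S^\eqv$ and $S^\eqv\cap Z_\nu\sse S^\nu\sse S^\eqv$.
\item Suppose that $M_\nu\cC\sse N_A$ for all $A\in\cE$. Then, for every $\cD$, the \textsc{Aug} flow leaves $\cE$ invariant and coincides on it with the \textsc{Equi} flow.
\item For the squared loss, both conditions are necessary. Every $A\in\cE\setminus Z_\nu$ lies in $S^\eqv\setminus S^\nu$ for some data set of size at most $d+1$. If $M_\nu\cC\not\sse N_A$ for some $A\in\cE$, then $\cE$ is not invariant for some data set of size one.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item In the compact case with compatibility, $\mu$ is a design. If also $L^*L=\mathrm{id}$, then $LL^*$ is the identity on $\TE$, so $M_\mu\cC=0$ by Lemma \ref{lem:compact}. This recovers both parts of the theorem of \citet{nof}.
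\item For any design, $M_\nu$ is a projection of $\TL$ onto $\TE$. If the columns of $L$ are a basis of $\TE$ together with a basis of the kernel of this projection, then Part 2 applies.
\item The proof of Part 2 identifies the two vector fields on $\cE$ for every $\cD$, and hence for every minibatch. Suppose that SGD starts in $\cE$ and averages each sampled loss over $\nu$. Under the hypothesis of Part 2, it then has the same iterates as equivariant SGD with the same batches and step sizes.
\end{enumerate}
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:main}]
\underline{Part 1:} By \eqref{eq:R}, a point $A\in\cE$ lies in $S^\nom$, $S^\nu$ or $S^\eqv$ exactly when $R'(A)$ vanishes on $\TL$, $M_\nu\TL$ or $\TE$, respectively. The first two spaces contain the third, so $S^\nom$ and $S^\nu$ lie in $S^\eqv$. By the chain rule, $R'(A)$ always vanishes on $N_A$. For $A\in S^\eqv\cap Z_\nu$, it therefore vanishes on $\TE+N_A\supseteq M_\nu\TL$.

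\underline{Part 2:} At a point $A\in\cE$, the derivative of the augmented risk in the coefficient direction $k$ is $R'(A)[M_\nu Lk]$. For $k\in K$ this equals $R'(A)[Lk]$, and for $k\in K^\perp$ it is zero by hypothesis. The two vector fields thus agree on $\cE$. They are $C^1$, so the claim follows from uniqueness of solutions.

\underline{Part 3:} Choose $V\in\TL$ with $M_\nu V\notin\TE+N_A$. The space of functions $J_A(\TE+\R M_\nu V)$ has some dimension $m\leq d+1$, and $J_A\TE$ is a hyperplane in it. The functionals $f\mapsto\sprod{r,f(x)}$ separate its points, so $m$ of them form a basis of its dual. Hence there are $x_j\in X$ and $r_j\in Y$ such that
\[
\Lambda(f)=\frac1m\sum_{j=1}^m\sprod{r_j,f(x_j)}
\]
vanishes on $J_A\TE$ but not at $J_AM_\nu V$. With the labels $y_j=\Phi_A(x_j)-r_j$, we have $R'(A)=\Lambda\circ J_A$. Thus $A\in S^\eqv\setminus S^\nu$.

If $M_\nu\cC\not\sse N_A$, choose $k\in K^\perp$ and $x$ with $r=(J_AM_\nu Lk)(x)\neq0$. For the single sample $(x,\Phi_A(x)-r)$, the derivative in the direction $k$ is $\|r\|^2\neq0$. The \textsc{Aug} vector field is therefore not tangent to $\cE$ at $A$.
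\end{proof}

\subsection{Existence of exact augmentations}

Without a Haar probability measure, there is no obvious candidate for $\nu$. We now determine when one exists. Call a finite-dimensional real representation \emph{conic} if it contains an invariant closed convex cone $C\neq\{0\}$ with $C\cap-C=\{0\}$. The trivial representation on $\R$ is conic, and the future light cone makes the standard representation of $\mathrm{SO}^+(1,3)$ conic. Recall that the \emph{composition factors} of a representation are the irreducible quotients in a maximal chain of invariant subspaces.

\begin{theorem}\label{th:exist}
Let $G$ be any group, and suppose that $\TL$ is $\orho$-invariant. For $A\in\cE$, let $Q_A$ be the representation $\TL/(\TE+(\TL\cap N_A))$.
\begin{enumerate}
\item There is an augmentation $\nu_*$ with at most $(\dim\cL-d)^2+1$ atoms such that, for every augmentation $\nu$,
\[
Z_\nu\sse Z_{\nu_*}=\{A\in\cE\mid Q_A\text{ has no conic composition factor}\}.
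\]
\item A design exists if and only if $\TL/\TE$ has no conic composition factor. It can then be chosen with the same bound on the number of atoms.
\item Both statements hold for signed augmentations, with ``trivial'' in place of ``conic''. In particular, a signed design exists whenever $\TL$ is completely reducible.
\end{enumerate}
\end{theorem}

The invariance hypothesis holds for fully connected networks, and also for the residual, attention and message passing layers in \citet[Appendices A and B]{nof}. Say that $\nu$ \emph{annihilates} a representation $\pi$ if $\int\pi(g)^{-1}\dd\nu(g)=0$. The theorem rests on the following lemma.

\begin{lemma}\label{lem:cone}
Let $\pi$ be a real representation of $G$ of finite dimension $n$. It is annihilated by a probability measure if and only if it has no conic composition factor. It is annihilated by a signed augmentation if and only if it has no trivial composition factor. In both cases, $n^2+1$ atoms suffice.
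\end{lemma}

\begin{proof}
A measure that annihilates $\pi$ annihilates each composition factor. Suppose that a factor $\tau$ is conic, with cone $C$. There is a linear functional $f$ that is strictly positive on $C\setminus\{0\}$. For $v\in C\setminus\{0\}$ and a probability measure $\nu$, we get $\int f(\tau(g)^{-1}v)\dd\nu(g)>0$. On a trivial factor, every measure of total mass one acts as the identity. This proves necessity.

For sufficiency, let $\mathcal S$ be the convex hull of $\pi(G)$ in the first case and its affine hull in the second. It is closed under products, and we must show that $0\in\mathcal S$.

Assume first that $\pi$ is irreducible. We claim that $0\in\mathcal Sv$ for every $v\neq0$. If this failed in the convex case, some non-zero functional would be non-negative on $\pi(G)v$. The closed convex cone $C$ generated by this orbit would then be invariant, non-zero and not the whole space. The invariant subspace $C\cap-C$ would be zero, so $\pi$ would be conic. In the affine case, the direction space of $\mathcal Sv$ is spanned by the vectors $\pi(g)v-\pi(h)v$. It is invariant, and non-zero because $\pi$ is not trivial. Hence $\mathcal Sv$ is the whole space. This proves the claim.

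Now take $T\in\mathcal S$ of minimal rank. If $Tw\neq0$ for some $w$, the claim gives $T'\in\mathcal S$ with $T'Tw=0$, and $T'T$ has smaller rank. Hence $T=0$.

For reducible $\pi$, choose a non-zero proper invariant subspace $U$. By induction on the dimension, some $T_1\in\mathcal S$ vanishes on $U$, and some $T_2\in\mathcal S$ induces zero on the quotient by $U$. Then $T_1T_2=0$.

Finally, a point in the convex or affine hull of a subset of $\R^{n^2}$ is a combination of at most $n^2+1$ of its elements. In the convex case this is Carath\'eodory's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exist}]
\underline{Part 1:} Write $U_A=\TE+(\TL\cap N_A)$. Since $M_\nu\TL\sse\TL$, we have $A\in Z_\nu$ exactly when $\nu$ annihilates $Q_A=\TL/U_A$. By Lemma \ref{lem:cone}, every $Z_\nu$ lies in the set $Z$ of those $A$ for which $Q_A$ has no conic factor.

Let $U$ be the intersection of $\TL$ and all $U_A$ with $A\in Z$. By finite dimensionality, finitely many $A$ already give this intersection. Thus $\TL/U$ embeds in a finite direct sum of representations without conic factors, and by the Jordan--H\"older theorem it has none itself. Its dimension is at most $\dim\cL-d$. Lemma \ref{lem:cone} gives a $\nu_*$ of the stated size that annihilates $\TL/U$. It then annihilates each quotient $Q_A$ with $A\in Z$.

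\underline{Part 2:} A design is an augmentation that annihilates $\TL/\TE$, so Lemma \ref{lem:cone} applies directly.

\underline{Part 3:} The same proofs work with the signed half of the lemma. If $\TL$ is completely reducible, its trivial summands add up to $\TE$, so $\TL/\TE$ has no trivial factor.
\end{proof}

Both outcomes occur for non-compact groups. The computations for the next two statements are in Appendix \ref{app:groups}.

\begin{example}\label{ex:sl}
Let $n\geq3$, and write $E_{ij}$ for the matrix units. Let $G$ be a subgroup of $\mathrm{SL}_n(\R)$ that contains all $I+\tau E_{ij}$, $i\neq j$, for some $\tau\neq0$. Let each $X_i$ be a direct sum of scalar channels and copies of $\R^n$. Then every $\cL$ with invariant $\TL$ has a finite design. For that design, $S^\nu=S^\eqv$ for all data, and $\cE$ is invariant for a suitable $L$. This covers $\mathrm{SL}_n(\R)$ itself. It also covers the torsion-free congruence subgroups of $\mathrm{SL}_n(\Z)$, which have no non-trivial compact subgroup to average over.
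\end{example}

\begin{proposition}\label{prop:nogo}
Let $G$ act diagonally on $X=(\R^n)^k$ and trivially on $Y=\R$. Suppose that the first layer is fully connected, meaning that $(V_0,0,\dots,0)\in\TL$ for every linear map $V_0:X\to X_1$.
\begin{enumerate}
\item Let $G=\mathrm{SE}(n)$. For every augmentation $\nu$, signed or not, and every $A\in Z_\nu$, the function $\Phi_A$ is constant.
\item Let $G=\mathrm{SO}^+(1,3)$ and $n=4$. For every augmentation $\nu$ and every $A\in Z_\nu$, the function $\Phi_A$ is invariant under all of $\mathrm{SL}_4(\R)$. It is constant if $k\leq3$.
\end{enumerate}
\end{proposition}

Continuous finite-dimensional representations of $\mathrm{SO}^+(1,3)$ are completely reducible. When $\TL$ is invariant, Theorem \ref{th:exist} therefore shows that negative weights remove the obstruction for the Lorentz group. They do not remove it for rigid motions.

\subsection{Generic data}

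The data sets in Part 3 of Theorem \ref{th:main} were tailored to the point $A$. We now show that almost every sufficiently large data set rules out all regular points outside $Z_\nu$ at once. Here $A\in\cE$ is \emph{regular} if $\TE\cap N_A=0$, and ``almost every'' refers to Lebesgue measure.

\begin{theorem}\label{th:generic}
Let the $\sigma_i$ be real analytic and let $\ell$ be the squared loss.
\begin{enumerate}
\item Fix augmentations $\nu_1,\dots,\nu_m$, and augment the $j$-th sample with $\nu_j$. For almost every data set in $(X\times Y)^m$, every regular $A\in\cE$ that is stationary for the resulting risk on $\cL$ lies in $Z_{\nu_j}$ for all but at most $d$ indices $j$. In particular, for a common $\nu$, for $m>d$ and for almost every data set,
\[
\{A\in S^\nu\mid A\text{ regular}\}=\{A\in S^\eqv\cap Z_\nu\mid A\text{ regular}\}.
\]
\item Let $Y=\R$ and $y_j=f(x_j)$ for a fixed analytic target $f$, and let $m>2d$. For almost every $(x_j)\in X^m$, every regular $A\in S^\nu$ satisfies $A\in Z_\nu$ or $\Phi_A=f$.
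\end{enumerate}
\end{theorem}

Part 1 includes the common practice of drawing a few transformations for each sample, independently of the data: one conditions on the draws. The proof needs two lemmas.

\begin{lemma}\label{lem:section}
Let $\Omega\sse\cE$ be open and let $\Psi:\Omega\times\R^q\to\R^k$ be analytic. Suppose that for no $A\in\Omega$ does the zero set of $\Psi(A,\cdot)$ contain a non-empty smooth submanifold of codimension at most $d$. Then, for almost every $\omega\in\R^q$, the map $\Psi(\cdot,\omega)$ has no zero in $\Omega$.
\end{lemma}

\begin{proof}
The zero set of a real analytic map is a countable union of smooth submanifolds \citep[Section 2]{bm}. Suppose that the zero set of $\Psi$ has a non-null projection to $\R^q$. Then so does one of these submanifolds, and by Sard's theorem the projection is a submersion at one of its points. We obtain a smooth map $a$ from an open subset of $\R^q$ to $\Omega$ with $\Psi(a(\omega),\omega)=0$. Near a point $\omega_0$ where $a$ has maximal rank, its level set through $\omega_0$ is a submanifold of codimension at most $d$. This contradicts the hypothesis for $A=a(\omega_0)$.
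\end{proof}

\begin{lemma}\label{lem:greedy}
Let $F_1,\dots,F_t$ be analytic matrix-valued functions on $X$, each with $k$ rows that are linearly independent as functions. Every product of $t$ non-empty open subsets of $X$ contains a point at which $[F_1(x_1)\ \cdots\ F_t(x_t)]$ has rank at least $\min(t,k)$.
\end{lemma}

\begin{proof}
Choose the $x_j$ one at a time. If the columns obtained so far do not span $\R^k$, take $c\neq0$ orthogonal to them. The analytic function $c^\top F_j$ is not identically zero, so it is non-zero at some point of the $j$-th open set. Choosing this point raises the rank.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:generic}]
Fix a basis $U_1,\dots,U_d$ of $\TE$ and a countable dense set $\mathcal V\sse\TL$.

\underline{Part 1:} Fix $V\in\mathcal V$ and a set $I$ of $d+1$ indices. Let $F_j(A,x)$ be the matrix with the $d+1$ rows
\[
(J_AU_1)(x),\ \dots,\ (J_AU_d)(x),\ (J_AM_{\nu_j}V)(x).
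\]
Let $\Omega$ be the set of $A\in\cE$ for which these rows are linearly independent functions of $x$ for each $j\in I$. It is open, since independence is witnessed by finitely many inputs.

Suppose that $A$ is regular and lies outside $Z_{\nu_j}$ for all $j\in I$. The conditions $M_{\nu_j}V\in\TE+N_A$, $j\in I$, then define finitely many proper subspaces of $\TL$, and some $V\in\mathcal V$ avoids them all. For this $V$, we have $A\in\Omega$. There are countably many pairs $(V,I)$, so it suffices to show that each $\Omega$ contains no stationary point for almost every data set.

By \eqref{eq:R}, applied to each sample, a stationary point satisfies
\begin{equation}\label{eq:stat}
\sum_{j=1}^mF_j(A,x_j)\,r_j=0,\qquad r_j=\Phi_A(x_j)-y_j .
\end{equation}
We verify the hypothesis of Lemma \ref{lem:section} for this equation. Fix $A\in\Omega$ and use the $(x_j,r_j)$ as coordinates on $(X\times Y)^m$. Suppose that \eqref{eq:stat} holds on a submanifold of codimension $\kappa\leq d$. After shrinking it, its projection to $X^m$ has constant rank, the image is a submanifold $\mathcal X$ of some codimension $\kappa_1$, and the fibres have codimension $\kappa-\kappa_1$ in $Y^m$. Each fibre lies in the kernel of $[F_1(A,x_1)\ \cdots\ F_m(A,x_m)]$. This matrix therefore has rank at most $\kappa-\kappa_1$ on $\mathcal X$.

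Locally, $\mathcal X$ is a graph in which $\kappa_1$ scalar coordinates are functions of the others. Hence at least $d+1-\kappa_1$ of the points $x_j$, $j\in I$, vary freely over a product of open sets. By Lemma \ref{lem:greedy}, the rank is at least $d+1-\kappa_1$ somewhere on $\mathcal X$. This gives $\kappa\geq d+1$, a contradiction. The displayed equality in the theorem now follows from Part 1 of Theorem \ref{th:main}.

\underline{Part 2:} Fix $V\in\mathcal V$ and define $F(A,x)\in\R^{d+1}$ as above, with $\nu_j=\nu$. Let $\Omega$ be the open set where its components are independent and $\Phi_A\neq f$. These countably many sets cover the points to be excluded. Fix $A\in\Omega$ and put $\psi(x)=(\Phi_A(x)-f(x))F(A,x)$. The components of $\psi$ are independent, because analytic functions on $X$ form an integral domain. Equation \eqref{eq:stat} reads $\sum_j\psi(x_j)=0$.

Suppose that this holds on a submanifold of $X^m$ of codimension $\kappa\leq d$. If $c^\top\psi$ is constant, the equation forces the constant to be zero, so $c=0$. Thus the rows of the Jacobian $\psi'$ are independent functions.

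Write the submanifold locally as a graph with $\kappa$ dependent coordinates. As $m>2d$, there are $d+1$ points, say $x_1,\dots,x_{d+1}$, with no dependent coordinate. Let these vary and freeze all other independent coordinates. Then
\[
\psi(x_1)+\dots+\psi(x_{d+1})=-\sum_{j>d+1}\psi(x_j)
\]
factors smoothly through the $\kappa$ dependent coordinates. Hence $[\psi'(x_1)\ \cdots\ \psi'(x_{d+1})]$ has rank at most $d$ on an open set, contradicting Lemma \ref{lem:greedy}. Lemma \ref{lem:section} completes the proof.
\end{proof}

\begin{remark}\label{rem:sharp}
Let $A^*$ be regular. By Lemma \ref{lem:greedy}, there are inputs for which the map $A\mapsto(\Phi_A(x_j))_{j\leq m}$ on $\cE$ has rank at least $\min(m,d)$ at $A^*$. Give them the labels $\Phi_{A^*}(x_j)$.
\begin{enumerate}
\item If $m\geq d$, the Hessian of $R|_\cE$ at $A^*$ is positive definite. By the implicit function theorem, \textsc{Equi} has a strict local minimum near $A^*$ for an open set of data sets. So the theorem is not vacuous.
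\item If $Y=\R$ and $m\leq d$, the map is a submersion at $A^*$. An open set of data sets is then interpolated by points of $\cE$ near $A^*$, and these points lie in $S^\nu$. The regular points outside $Z_\nu$ form an open set. Whenever that set is non-empty, the bound $m>d$ in Part 1 is therefore sharp.
\end{enumerate}
\end{remark}

\subsection{Deep tanh, sigmoid and SiLU networks}

For standard smooth networks, the space $N_A$ can be eliminated from the criteria. In this subsection, $X_i=\R^{n_i}$, $D\geq2$, $\sigma_{D-1}=\mathrm{id}$, and $\ell$ is the squared loss. The other $\sigma_i$ apply to each coordinate a function
\[
\phi(t)=p(t)+q(t)\tanh(\lambda t),\qquad p,q\text{ polynomials},\quad q\neq0,\quad\lambda\neq0 .
\]
This includes tanh, the logistic sigmoid and SiLU. We call $A$ \emph{reduced} if every hidden unit has a non-zero incoming and a non-zero outgoing weight vector, and no two units of a hidden layer have equal or opposite pairs of incoming weights and bias. This is an open condition, and it permits sparsity and weight sharing.

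\begin{theorem}\label{th:tanh}
In the compact case, suppose that $\cE$ contains a reduced point. For every augmentation $\nu$, the following are equivalent.
\begin{enumerate}[(a)]
\item $S^\nu=S^\eqv$ for every $\cD$.
\item For some $m>d$, the data sets of size $m$ for which $S^\nu$ contains a reduced point do not form a null set.
\item The compatibility condition holds, and $M_\nu=\Pi_G$ on $\TL$.
\end{enumerate}
Moreover, $\cE$ is invariant under the \textsc{Aug} flow for every $\cD$ if and only if (c) holds and $LL^*\TE\sse\TE$.
\end{theorem}

Thus an augmentation either keeps all equivariant stationary points for all data, or loses all the reduced ones for almost all data sets of size $m>d$. We use the following facts, which are proved in Appendix \ref{app:tanh}.

\begin{lemma}\label{lem:reduced}
Let $A\in\cH$ be reduced.
\begin{enumerate}
\item We have $N_A=0$.
\item Let $\phi=\tanh$, and let $\Phi_A$ be equivariant for linear actions $\rho_0$ and $\rho_D$. Then there are signed permutation representations on the hidden spaces for which all $A_i$ are equivariant.
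\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:tanh}]
By Lemma \ref{lem:compact}, (c) says that $\nu$ is a design. By Lemma \ref{lem:reduced}, a reduced $A\in\cE$ is regular, and it lies in $Z_\nu$ exactly when $\nu$ is a design. Now (c) implies (a) by Theorem \ref{th:main}, (a) implies (b) by the first part of Remark \ref{rem:sharp}, and (b) implies (c) by Theorem \ref{th:generic}. Since $N_A=0$ for some $A\in\cE$, Theorem \ref{th:main} shows that $\cE$ is invariant for every $\cD$ exactly when $M_\nu\cC=0$. Part 2 of Lemma \ref{lem:compact} gives the last claim.
\end{proof}

\begin{example}
Let $\Z_4$ rotate periodic $N\times N$ images, with $N\geq5$. Take convolutional layers followed by a dense layer into a trivial representation. As in the skew example of \citet{nof}, let the filters be supported on the four nearest neighbours of the origin and on one corner. The equivariant filters are constant on the four neighbours and vanish at the corner. For generic equivariant weights, units at different pixels have different supports and units at the same pixel have weights that are neither equal nor opposite. So $\cE$ contains reduced points. Compatibility fails, because $\Pi_G$ spreads one corner over all four. Hence, whichever $\nu$ is used, $S^\nu$ contains no reduced point for almost every data set of size $m>d$.
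\end{example}

\begin{example}
Let $S_n$, $n\geq2$, permute the coordinates of each channel of $X_i=(\R^n)^{c_i}$, and let $\cL=\cH$. The equivariant weight blocks are $\alpha I+\beta\mathbf 1\mathbf 1^\top$, and generic choices are reduced. The group acts on $\cH$ by permuting indices and pairs of indices. So (c) holds exactly when $(g(a),g(b))$, with $g\sim\nu$, is uniform on ordered pairs of distinct indices for all $a\neq b$. This requires at least $n(n-1)$ permutations. If $n$ is a prime power, the $n(n-1)$ affine bijections of the field with $n$ elements suffice, at every depth and width. Haar augmentation uses $n!$.
\end{example}

So far, the actions on the hidden spaces were prescribed. The risk $R^\nu$ does not depend on them, which lets us reach stationary points outside a given $\cE$.

\begin{corollary}\label{cor:outside}
Let $\phi=\tanh$, let a finite group $G$ act orthogonally on $X$ and $Y$, and fix $\cL$, $\nu$ and $m>\dim\cL$. For almost every data set of size $m$, the following are equivalent for all reduced $A\in\cL$.
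\begin{enumerate}[(a)]
\item $A$ is stationary for \textsc{Aug}, and the function $\Phi_A$ is equivariant.
\item For some signed permutation representations on the hidden spaces, $A\in S^\eqv$ and $\nu$ is a design.
\end{enumerate}
\end{corollary}

\begin{proof}
Since tanh is odd, signed permutations satisfy Assumption \ref{ass:sigma}. Theorem \ref{th:main} shows that (b) implies (a). There are finitely many choices of hidden representations. For each one with non-empty $\cE$, discard the null set given by Theorem \ref{th:generic}. If (a) holds, Lemma \ref{lem:reduced} places $A$ in one of these spaces $\cE$, with $N_A=0$. Then $A\in S^\eqv\cap Z_\nu$, and so $\nu$ is a design.
\end{proof}

\section{Conclusion}

Whether augmented training has the stationary points of equivariant training is decided by the averaged operator $M_\nu$, taken modulo the directions that do not change the network function. Compactness of the group and the Haar measure can both be dispensed with. For architectures preserved by the group, the remaining obstruction is an invariant cone. Compatibility, in contrast, is necessary for standard smooth networks.

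\subsection{Practical consequences}

The design condition is a linear system in the weights of $\nu$, and it can be checked before any data are seen. An incompatible architecture of the kind in Theorem \ref{th:tanh} cannot be repaired by changing the augmentation. For rigid motions and Lorentz transformations, ordinary augmentation of a network with a fully connected first layer should not be expected to come to rest at exactly equivariant weights.

\subsection{Limitations and future work}

Our converses are proved for the squared loss, and the generic ones concern regular points of analytic networks. ReLU networks are not covered. For non-compact groups, the existence theorem assumes that $\TL$ is invariant. We have not studied stability, or how far from $\cE$ the stationary points of an inexact augmentation lie.

\begin{thebibliography}{99}

\bibitem[Amir et~al.(2023)]{amir}
T.~Amir, S.~Gortler, I.~Avni, R.~Ravina and N.~Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. \emph{NeurIPS}, 2023.

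\bibitem[Ax(1971)]{ax}
J.~Ax. On Schanuel's conjectures. \emph{Annals of Mathematics}, 93:252--268, 1971.

\bibitem[Bierstone and Milman(1988)]{bm}
E.~Bierstone and P.~Milman. Semianalytic and subanalytic sets. \emph{Publications Math\'ematiques de l'IH\'ES}, 67:5--42, 1988.

\bibitem[Chen et~al.(2020)]{cdl}
S.~Chen, E.~Dobriban and J.~H. Lee. A group-theoretic framework for data augmentation. \emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem[Chen and Zhu(2023)]{cz}
Z.~Chen and W.~Zhu. On the implicit bias of linear equivariant steerable networks. arXiv:2303.04198, 2023.

\bibitem[Dong et~al.(2026)]{dfg}
M.~Dong, A.~Flinth and J.~E. Gerken. Equivariance and augmentation for Bayesian neural networks. arXiv:2606.26273, 2026.

\bibitem[Duan and Mont\'ufar(2025)]{dm}
H.~Duan and G.~Mont\'ufar. Understanding learning invariance in deep linear networks. arXiv:2506.13714, 2025.

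\bibitem[Fefferman(1994)]{fefferman}
C.~Fefferman. Reconstructing a neural net from its output. \emph{Revista Matem\'atica Iberoamericana}, 10:507--555, 1994.

\bibitem[Fukumizu(1996)]{fukumizu}
K.~Fukumizu. A regularity condition of the information matrix of a multilayer perceptron network. \emph{Neural Networks}, 9:871--879, 1996.

\bibitem[Gerken and Kessel(2024)]{gk}
J.~E. Gerken and P.~Kessel. Emergent equivariance in deep ensembles. \emph{ICML}, 2024.

\bibitem[Grohs and Tr\"odler(2026)]{gt}
P.~Grohs and M.~Tr\"odler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.

\bibitem[Klinteb\"ack et~al.(2026)]{kos}
H.~Klinteb\"ack, C.~Ortner and L.~Silberman. The high cost of data augmentation for learning equivariant models. arXiv:2602.03118, 2026.

\bibitem[Lawrence and Harris(2023)]{lh}
H.~Lawrence and M.~T. Harris. Learning polynomial problems with $SL(2,\R)$ equivariance. arXiv:2312.02146, 2023.

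\bibitem[Maass and Fontbona(2024)]{mf}
J.~Maass and J.~Fontbona. Symmetries in overparametrized neural networks: a mean-field view. \emph{NeurIPS}, 2024.

\bibitem[Nordenfors and Flinth(2024)]{nf24}
O.~Nordenfors and A.~Flinth. Ensembles provably learn equivariance through data augmentation. arXiv:2410.01452, 2024.

\bibitem[Nordenfors and Flinth(2025)]{nf25}
O.~Nordenfors and A.~Flinth. Data augmentation and regularization for learning group equivariance. arXiv:2502.06547, 2025.

\bibitem[Nordenfors et~al.(2023)]{nof}
O.~Nordenfors, F.~Ohlsson and A.~Flinth. Optimization dynamics of equivariant and augmented neural networks. arXiv:2303.13458, 2023.

\bibitem[Palais(1979)]{palais}
R.~S. Palais. The principle of symmetric criticality. \emph{Communications in Mathematical Physics}, 69:19--30, 1979.

\bibitem[Protasov(2010)]{protasov}
V.~Yu. Protasov. When do several linear operators share an invariant cone? \emph{Linear Algebra and its Applications}, 433:781--789, 2010.

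\bibitem[Shahverdi et~al.(2026)]{smbk}
V.~Shahverdi, G.~L. Marchetti, G.~B\"okman and K.~Kohn. Identifiable equivariant networks are layerwise equivariant. arXiv:2601.21645, 2026.

\bibitem[Sontag(2002)]{sontag}
E.~D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{Journal of Nonlinear Science}, 12:553--583, 2002.

\bibitem[Tahmasebi and Weber(2026)]{tw}
B.~Tahmasebi and M.~Weber. Sparse data augmentation for optimization with provable guarantees. arXiv:2609.08133, 2026.

\bibitem[Vinberg(1980)]{vinberg}
E.~B. Vinberg. Invariant convex cones and orderings in Lie groups. \emph{Functional Analysis and its Applications}, 14:1--10, 1980.

\bibitem[Vla\v{c}i\'c and B\"olcskei(2021)]{vb}
V.~Vla\v{c}i\'c and H.~B\"olcskei. Affine symmetries and neural network identifiability. \emph{Advances in Mathematics}, 376:107485, 2021.

\bibitem[Wang et~al.(2020)]{wwy}
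R.~Wang, R.~Walters and R.~Yu. Incorporating symmetry into deep dynamics models for improved generalization. arXiv:2002.03061, 2020.

\end{thebibliography}

\appendix

\section{The non-compact examples}\label{app:groups}

\begin{proof}[\textbf{Proof for Example \ref{ex:sl}}]
The representation $\cH$ is a direct sum of copies of $\R$, of $\R^n$, of its dual, and of the traceless matrices $\mathfrak{sl}_n$. We show that the last three are irreducible and not conic. Then $\TL$ is completely reducible, the factors of $\TL/\TE$ are among these three, and Theorem \ref{th:exist} applies. Below, $t$ ranges over $\tau\Z$. Note that a non-zero invariant cone in an irreducible representation spans it.

An invariant subspace of $\R^n$ is stable under all $E_{ij}$ with $i\neq j$, so $\R^n$ is irreducible. A non-zero invariant closed cone contains some $v$ with $v_2\neq0$. It then contains both limits $\pm v_2e_1$ of $|t|^{-1}(I+tE_{12})v$ as $t\to\pm\infty$, so it is not pointed. The dual is treated in the same way.

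Conjugation by $I+tE_{ij}$ is polynomial in $t$, with linear term $[E_{ij},\cdot\,]$. The $E_{ij}$ generate the simple Lie algebra $\mathfrak{sl}_n$, so an invariant subspace is an ideal and $\mathfrak{sl}_n$ is irreducible. A non-zero invariant closed cone contains some $B$ with $B_{21}\neq0$. Since
\[
t^{-2}(I+tE_{12})B(I-tE_{12})\longrightarrow-B_{21}E_{12},
\]
it contains $E_{12}$ or $-E_{12}$. Conjugating $E_{12}$ by $I+tE_{31}$ gives $E_{12}+tE_{32}$. Dividing by $|t|$ and letting $t\to\pm\infty$, we find that the cone contains both $E_{32}$ and $-E_{32}$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:nogo}}]
Let $A\in Z_\nu$ and write $\Phi=\Phi_A$, which is a $G$-invariant function. For a linear map $B:X\to X$, the direction $V=(W_0B,0,\dots,0)$ lies in $\TL$, and $\Phi_{A+tV}(x)=\Phi(x+tBx)$. So $J_AV$ is the function $\partial_B\Phi(x)=\sprod{\nabla\Phi(x),Bx}$. By exactness, $J_AM_\nu V\in J_A\TE$. By \eqref{eq:J}, it follows that
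\begin{equation}\label{eq:avg}
x\longmapsto\int(\partial_B\Phi)(gx)\dd\nu(g)\qquad\text{is $G$-invariant.}
\end{equation}

\underline{Part 1:} Write $x=(x^1,\dots,x^k)$. Let $Bx$ have $x^1$ in the $i$-th position and zeros elsewhere. If $g$ is the motion $z\mapsto Oz+b$, invariance of $\Phi$ gives $\nabla_i\Phi(gx)=O\nabla_i\Phi(x)$. The function in \eqref{eq:avg} is therefore $\sprod{\nabla_i\Phi(x),x^1+\beta}$, where $\beta=\int O^\top b\dd\nu$. Translating all points by $w$ adds $\sprod{\nabla_i\Phi(x),w}$ to it. Hence $\nabla_i\Phi=0$ for every $i$.

\underline{Part 2:} Let $\eta=\operatorname{diag}(1,-1,-1,-1)$, and let $4\times4$ matrices act diagonally on $X$. Under conjugation by $G$, we have the standard decomposition
\[
\mathfrak{sl}_4=\mathfrak{so}(1,3)\oplus\mathfrak p,\qquad
\mathfrak p=\{S\eta\mid S=S^\top,\ \operatorname{tr}(S\eta)=0\},
\]
where $\mathfrak p$ is the nine-dimensional irreducible representation of traceless symmetric tensors. The linear space $\mathfrak s=\{B\mid\partial_B\Phi=0\}$ contains $\mathfrak{so}(1,3)$. Invariance of $\Phi$ also gives $(\partial_B\Phi)(gx)=\partial_{g^{-1}Bg}\Phi(x)$.

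Take $B=e_1e_1^\top\eta$. Then $g^{-1}Bg=u_gu_g^\top\eta$, with $u_g=g^{-1}e_1$. The function in \eqref{eq:avg} is thus $\partial_{S\eta}\Phi$, where $S=\int u_gu_g^\top\dd\nu$ is positive semidefinite and $\operatorname{tr}(S\eta)=1$. Write $S\eta=\frac14I+P$ with $P\in\mathfrak p$. Since $\eta$ is indefinite, $S\neq\frac14\eta$, and so $P\neq0$.

By \eqref{eq:avg}, we have $g^{-1}Pg-P\in\mathfrak s$ for every $g$. These matrices span an invariant subspace of $\mathfrak p$, which is non-zero because $\mathfrak p$ has no non-zero fixed vector. Hence $\mathfrak s\supseteq\mathfrak{sl}_4$, and $\Phi$ is invariant under the connected group $\mathrm{SL}_4(\R)$. For $k\leq3$, this group is transitive on the dense set of linearly independent $k$-tuples, so $\Phi$ is constant.
\end{proof}

\section{Proofs for reduced networks}\label{app:tanh}

We use the following case of \citet[Theorem 3]{ax}. Let $w_1,\dots,w_N$ be real analytic functions on $\R^{n_0}$ that are linearly independent over $\Q$ modulo constants. Then the field generated by the $w_l$ and the $\exp w_l$ has transcendence degree over $\R$ at least $N+s$, where $s$ is the generic rank of the Jacobian of $(w_1,\dots,w_N)$.

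Write $z_i=A_{i-1}x_{i-1}$ for the pre-activations, regarded as functions of the input, with coordinates $z_{i,j}$. Inside the fraction field of the real analytic functions on $X$, let $\F_i$ be the field generated over $\R$ by the input coordinates and all $\exp(2\lambda z_{k,j})$ with $1\leq k\leq i$. By induction, $z_{i,j}$ lies in $\F_{i-1}$, while $\phi(z_{i,j})$ and $\phi'(z_{i,j})$ lie in $\F_i$.

\begin{lemma}\label{lem:indep}
Suppose that in each hidden layer the pre-activations are non-constant and pairwise distinct up to sign. Then, for each hidden layer $i$, the $2n_i+1$ functions $1$, $\phi(z_{i,j})$, $\phi'(z_{i,j})$ are linearly independent over $\F_{i-1}$. Reduced networks satisfy the hypothesis.
\end{lemma}

\begin{proof}
We use induction on $i$.

\underline{Step 1: independent exponents.} For $k\leq i$, the functions $2\lambda z_{k,j}$ generate, modulo constants, a finitely generated torsion-free abelian group. Choose a tuple $u_k$ of integer combinations of them that represents a basis of this group. Then
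\[
2\lambda z_{k,j}=\sprod{a_{k,j},u_k}+c_{k,j}
\]
with non-zero integer vectors $a_{k,j}$ and real numbers $c_{k,j}$. Moreover $\F_k=\F_{k-1}(\exp u_k)$, with the exponential taken entrywise.

The entries of $u_1,\dots,u_i$ together are $\Q$-independent modulo constants. Otherwise, take a non-trivial relation and let $k$ be the last layer that occurs in it, so that $k\geq2$. The contribution of that layer is a non-constant affine combination of the $\phi(z_{k-1,j})$. The relation places it in $\F_{k-2}$, contrary to the induction hypothesis for layer $k-1$.

\underline{Step 2: algebraic independence.} Let $r$ be the total number of entries of $u=(u_1,\dots,u_i)$. Append non-zero real multiples $v_1,\dots,v_{n_0}$ of the input coordinates so that the family remains $\Q$-independent modulo constants. This is possible because each multiplier has to avoid only a countable set. By Ax's theorem, $\R(u,v,\exp u,\exp v)$ has transcendence degree at least $r+2n_0$. Since the entries of $u$ lie in $\F_{i-1}$, this field is generated by the $r+2n_0$ entries of $v$, $\exp u$ and $\exp v$. These are therefore algebraically independent. In particular, the entries of $\theta=\exp u_i$ are algebraically independent over $\F_{i-1}$.

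\underline{Step 3: reduction to one variable.} Drop the index $i$ and put
\[
T_j=\tanh(\lambda z_j)=\frac{\exp(c_j)\,\theta^{a_j}-1}{\exp(c_j)\,\theta^{a_j}+1}.
\]
Then $\phi(z_j)=p(z_j)+q(z_j)T_j$ and $\phi'(z_j)=p'(z_j)+q'(z_j)T_j+\lambda q(z_j)(1-T_j^2)$. The element $q(z_j)$ of $\F_{i-1}$ is non-zero, since $z_j$ is non-constant. It thus suffices to show that the functions $1$, $T_j$, $1-T_j^2$ are independent over $\F_{i-1}$.

After clearing denominators and comparing monomials in $\theta$, a relation becomes a homogeneous linear system with real coefficients. If it has a non-zero solution over $\F_{i-1}$, it has one over $\R$. This gives an identity of rational functions in the indeterminates $\theta$. The pairs $(a_j,c_j)$ are distinct up to sign. Substituting $\theta=\exp(2s\xi)$ for a generic real vector $\xi$, and changing signs where needed, we obtain a non-trivial real relation between the functions
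\[
1,\qquad\tanh(\alpha_j(s-\beta_j)),\qquad1-\tanh^2(\alpha_j(s-\beta_j))
\]
of $s\in\R$. Here $\alpha_j>0$, $\beta_j\in\R$, and the pairs $(\alpha_j,\beta_j)$ are distinct.

The relation extends meromorphically to the complex plane. Among the indices that occur in it, take $j$ with the largest $\alpha_j$. At $s=\beta_j+\pi\sqrt{-1}/(2\alpha_j)$, the two functions with index $j$ have a simple and a double pole, respectively. No other occurring index $l$ contributes a pole there. Indeed, that would require $\beta_l=\beta_j$, hence $\alpha_l<\alpha_j$, and then all poles with index $l$ are farther from the real axis. So both coefficients with index $j$ vanish, a contradiction.

\underline{Step 4: reduced networks.} A reduced network satisfies the hypothesis in its first layer. If it does so up to layer $i$, the above shows that $1$ and the $\phi(z_{i,j})$ are independent over $\R$. The hypothesis for layer $i+1$ then follows from the conditions on its incoming weights and biases.
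\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:reduced}}]
\underline{Part 1:} Let $V\in N_A$, and denote derivatives in the direction $V$ by a dot. Then $\dot z_1=V_0x$, and for $1\leq i<D$,
\[
\dot z_{i+1}=V_i\,\phi(z_i)+\sum_j(W_ie_j)\,\dot z_{i,j}\,\phi'(z_{i,j}).
\]
By induction, $\dot z_{i,j}\in\F_{i-1}$. If $\dot z_{i+1}=0$, Lemma \ref{lem:indep} gives $V_i=0$ and $(W_ie_j)\dot z_{i,j}=0$ for all $j$. The columns $W_ie_j$ are non-zero, so $\dot z_i=0$. Starting from $\dot z_D=J_AV=0$ and descending, we obtain $V=0$.

\underline{Part 2:} First let $A$ and $B$ be any reduced tanh networks with the same widths and $\Phi_A=\Phi_B$. Form a network whose $i$-th hidden layer has one unit for each function, up to sign, among the pre-activations of layer $i$ in $A$ and $B$. This is possible because tanh is odd, and the new network satisfies the hypothesis of Lemma \ref{lem:indep}. Compare the coefficients of its last hidden layer in the identity $\Phi_A=\Phi_B$. No outgoing weight vector vanishes, so $z^B_{D-1}=P_{D-1}z^A_{D-1}$ for a signed permutation matrix $P_{D-1}$.

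Now $z^A_{D-1}$ and $P_{D-1}^{-1}z^B_{D-1}$ are equal outputs of reduced networks with one layer fewer. Repeating the argument gives $z_i^B=P_iz_i^A$ for every hidden layer. By the independence of $1$ and the activations in each layer,
\[
B_iP_i=P_{i+1}A_i\quad(0\leq i<D),\qquad P_0=\mathrm{id},\quad P_D=\mathrm{id}.
\]

For $g\in G$, apply this to the network $B$ obtained from $A$ by replacing $A_0$ with $A_0\rho_0(g)$ and $A_{D-1}$ with $\rho_D(g)^{-1}A_{D-1}$. It is reduced, and $\Phi_B=\Phi_A$ by equivariance. Setting $\rho_i(g)=P_i$ for $0<i<D$ yields
\[
A_i\rho_i(g)=\rho_{i+1}(g)A_i\qquad(0\leq i<D).
\]
For $i<D-1$, the coordinates of $A_i$ are non-zero and distinct up to sign, so a signed permutation $P$ is determined by $PA_i$. If $\rho_i$ is multiplicative, then $\rho_{i+1}(g)\rho_{i+1}(h)A_i=A_i\rho_i(gh)=\rho_{i+1}(gh)A_i$, and hence $\rho_{i+1}$ is multiplicative too. By induction, all $\rho_i$ are representations.
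\end{proof}

\end{document}
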